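# Delayed Mirroring and the Optimal Convergence Rate of Elitist Evolution Strategies

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Auger, Brockhoff and Hansen showed that mirrored sampling and sequential selection bring the convergence rate of an elitist single-parent evolution strategy on spherical functions to about $-0.235/d$ in large dimension $d$. Their step-size is proportional to the distance to the optimum. We determine the best rate that elitist sequential selection can reach with any sampling rule driven by successes and failures. It equals $-\ln 2/d\approx-0.693/d$ in every dimension and requires no knowledge of the distance to the optimum. On spherical functions it is attained by postponing each mirrored step for $d$ evaluations. Our main theorem shows that a single strategy attains the same rate on a much larger class, whatever the conditioning. This class contains all Lipschitz positively homogeneous functions that are positive away from the optimum, convex or not, and multimodal functions with a smooth, nondegenerate, well-separated global minimum. Without sequential selection, the optimal rate of $(1+\lambda)$ selection on spherical functions is $-\ln(\lambda+1)/(\lambda d)$.

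**Categories and Subject Descriptors:** G.1.6 [Numerical Analysis]: Optimization

**General Terms:** Algorithms, Theory

**Keywords:** Evolution Strategies, Delayed Mirroring, Sequential Selection, Optimal Convergence Rate

## 1. INTRODUCTION

An elitist evolution strategy (ES) with one parent minimizes $f:\mathbb R^d\to\mathbb R$ by mutating the best point found so far. With *sequential selection*, each offspring is compared with the parent at once and replaces it if it is not worse. With *mirrored sampling*, a mutation vector is also tried with the opposite sign [5]. Speed is measured by the convergence rate, the change per evaluation in the logarithm of the distance to the optimum.

Auger, Brockhoff and Hansen [2] analyzed the combination of the two techniques on spherical functions, with a step-size proportional to the distance to the optimum. As $d\to\infty$, the best rate multiplied by $d$ is about $-0.235$, against $-0.202$ for the (1+1)-ES. Larger constants are known for strategies that rank and recombine a population: $-0.390$ with positive weights and selective mirroring [3], and $-0.5$ when negative weights are allowed [1]. Mirroring has also been combined with orthogonal samples [18]. On the other side, the counting argument of Teytaud and Gelly [16] rules out a rate below $-\ln2/d$ when each evaluation yields one bit.

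Beyond spherical functions, linear convergence of step-size adaptive ESs is known on smooth homogeneous and scaling-invariant functions [4, 17], on strongly convex functions [13], and near nondegenerate local minima [7]. These rates depend on the function and are given implicitly or up to constants. Bounds for methods that may compare arbitrary pairs of points [9, 12, 15] hold up to constant or logarithmic factors. The closest sharp result we know is one-dimensional: Wynn and Zhigljavsky [19] obtain ergodic contraction factors arbitrarily close to $1/2$ for line search on locally symmetric functions.

We prove that the counting bound is attained by elitist sequential selection in every dimension. On spherical functions, a small change to mirrored sampling suffices (Theorem 2). It improves the constant of [2] by a factor of about 2.95 and also exceeds the recombination constants above. The main result, Theorem 4, gives the same exact rate for level sets of unknown shape, which need not be smooth, convex or symmetric.

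Section 2 presents delayed mirroring and Section 3 the lower bound. Section 4 treats spherical functions, Section 5 the general class, and Section 6 the limits of the results.

**Notations:** $\|\cdot\|$ is the Euclidean norm, $V_d$ the volume of the unit ball, and $e_1,\dots,e_d$ the canonical basis. A function is *spherical* if it equals $g(\|x-x^*\|)$ with $g$ strictly increasing. We write $\log_2^+=\max(\log_2,0)$.

## 2. THE (1+1)-ES WITH DELAYED MIRRORING

We first fix the class of strategies under study and then describe one of its members.

### 2.1 Algorithm Description

To *try* a point $y$ is to evaluate $f(y)$ and to replace the parent $X$ by $y$ if $f(y)\le f(X)$. A replacement is a *success*. We write $X_n$ for the parent after $n$ trials.

DEFINITION 1. *A* sequential elitist strategy *tries at time $n$ the point $X_n+\psi_n(\omega,b_0,\dots,b_{n-1})$. Here $\omega$ is its internal randomness, $b_j\in\{0,1\}$ records whether trial $j$ was a success, and $\psi_n$ is measurable.*

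The definition covers the $(1+\lambda)$-ES with sequential selection for every $\lambda$, with any dependence between samples and any success-based adaptation of step-size or covariance. It does not give the strategy the distance $\|X_n-x^*\|$, which the scale-invariant step-size of [2] uses.

**Algorithm 1** The (1+1)-ES with delayed mirroring.

```
given: X = X_0, σ = σ_0 > 0, orthogonal vectors N_1,...,N_d of length ν > 0
repeat                                              (start-up)
    σ ← 2σ
    for i = 1,...,d: try X + σN_i; on failure, try X − σN_i
until this sweep over i had no success
σ ← σ/2
loop                                                (main loop)
    for i = 1,...,d: try X + σN_i; on failure, N_i ← −N_i
    σ ← σ/2
```

**Delayed mirroring:** As in [2], a vector is mirrored exactly when it has failed. In the main loop, however, the mirrored vector is used $d$ evaluations later and with half the step-size. Reversing failed steps along orthogonal directions goes back to Rosenbrock [14], whose method lengthens successful steps. Here they are halved as well.

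**Gaussian frame:** Our default choice is $N_i=\nu Ue_i$, where $U$ is a uniformly distributed orthogonal matrix and $\nu$ is an independent $\chi_d$ variable. Each initial $N_i$ is then a standard normal vector, as in orthogonal sampling [18].

### 2.2 General Properties

Let $f$ be spherical. At any moment, define normalized coordinates $z_i$ by

$$x^*-X=\sum_{i=1}^d z_i\,\sigma N_i .$$

The trial $X+\sigma N_i$ succeeds if and only if $(z_i-1)^2\le z_i^2$, that is, $z_i\ge1/2$. It leaves the other coordinates unchanged. Put $\Delta_0=\|X_0-x^*\|$.

LEMMA 1. *The start-up takes $n_0\le2d\,\big(2+\log_2^+(\Delta_0/(\sigma_0\nu))\big)$ evaluations. The main loop begins with all $|z_i|<1$ and with a step-size $\sigma_1$ such that $\sigma_1\nu\le\max(\sigma_0\nu,2\Delta_0)$.*

PROOF. The distance to $x^*$ never increases, so a success requires $\sigma\nu\le2\Delta_0$. Sweep $j$ uses $\sigma=2^j\sigma_0$ and at most $2d$ evaluations, which gives the bound on $n_0$. In the last sweep both signs fail for every $i$, so $|z_i|<1/2$ before $\sigma$ is halved. Finally, $\sigma_1$ is either $\sigma_0$ or the step-size of a sweep that had a success. □

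LEMMA 2. *Every sweep of the main loop begins with $z_i\in[-1,2]$ for all $i$.*

PROOF. This holds for the first sweep by Lemma 1. If $z_i\in[1/2,2]$, the trial succeeds and $z_i$ becomes $z_i-1$. If $z_i\in[-1,1/2)$, the trial fails and mirroring turns $z_i$ into $-z_i$. In both cases the new value lies in $[-1/2,1]$. Halving $\sigma$ doubles it. □

## 3. LINEAR CONVERGENCE AND LOWER BOUNDS

If $T_k$ evaluations have been spent after $k$ iterations, the *convergence rate* is the almost sure (a.s.) limit of $T_k^{-1}\ln\|X_k-x^*\|$, as in [2]. For sequential elitist strategies we count each trial as an iteration.

We also consider *$(1+\lambda)$ strategies*. They evaluate $\lambda$ offspring per iteration and select the best of the $\lambda+1$ points, with ties resolved in favor of an offspring. Their steps depend on $\omega$ and on the indices of the points selected so far. Thus an iteration has $b=\lambda+1$ possible outcomes, compared with $b=2$ in the sequential case.

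The following is an almost sure form of the bound of Teytaud and Gelly [16]. We include its short proof.

THEOREM 1 (LOWER BOUND). *Suppose that $X_k-X_0$ is a measurable function of $\omega$ and of $k$ outcomes, each taking at most $b$ values. There is a Lebesgue null set $\mathcal Z$, depending only on the strategy, such that if $x^*-X_0\notin\mathcal Z$, then on every objective function*

$$\liminf_{k\to\infty}\frac1k\ln\|X_k-x^*\|\ge-\frac{\ln b}{d}\quad a.s.$$

PROOF. For fixed $\omega$, the vector $X_k-X_0$ has at most $b^k$ possible values. The balls of radius $(k^2b^k)^{-1/d}$ around them cover a set $E_k(\omega)$ of volume at most $V_d/k^2$. By the Borel–Cantelli lemma, almost every point lies in only finitely many $E_k(\omega)$. By Fubini's theorem, every point outside some null set $\mathcal Z$ has this property for almost every $\omega$. If $x^*-X_0$ is such a point, then a.s. $\|X_k-x^*\|\ge(k^2b^k)^{-1/d}$ for all large $k$. □

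**What attaining the bound requires:** Nearly every trial must halve the set of possible optima. Elitism makes this difficult, because one of the two compared points is always the parent and every success moves it. On spherical functions, Lemma 2 keeps the parent in a suitable position. In general, we will keep the parent far from the optimum relative to the remaining uncertainty, so that comparisons become almost linear tests.

## 4. OPTIMAL CONVERGENCE RATES ON SPHERICAL FUNCTIONS

### 4.1 Convergence Rate with Delayed Mirroring

THEOREM 2. *On every spherical function, Algorithm 1 satisfies, for all $n\ge n_0$,*

$$\|X_n-x^*\|\le4\sqrt d\,\max(\sigma_0\nu,2\Delta_0)\;2^{-(n-n_0)/d}. \tag{1}$$

*With the Gaussian frame, for every $d\ge1$, $\sigma_0>0$ and $X_0\ne x^*$,*

$$\lim_{n\to\infty}\frac1n\ln\frac{\|X_n-x^*\|}{\|X_0-x^*\|}=-\frac{\ln2}{d}\quad a.s.$$

PROOF. By Lemma 2, the distance after $j$ sweeps of the main loop is at most $2\sqrt d\,\sigma_1\nu2^{-j}$. The distance never increases, so Lemma 1 and $j=\lfloor(n-n_0)/d\rfloor$ give (1).

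For the converse, let $A=\nu U$. The run is the image under $y\mapsto X_0+Ay$ of the deterministic run with starting point $0$, frame $(e_i)$ and optimum $A^{-1}(x^*-X_0)$. This vector has a density, so it a.s. avoids the null set that Theorem 1 assigns to the deterministic strategy. □

This is consistent with the lower bound in [2], which concerns strategies that draw a fresh independent vector after each success or failed mirrored pair.

### 4.2 Convergence Rate without Sequential Selection

THEOREM 3. *For all $d,\lambda\ge1$ there is a $(1+\lambda)$ strategy whose convergence rate on every spherical function with $x^*\ne X_0$ is $-\ln(\lambda+1)/(\lambda d)$. This matches the bound of Theorem 1.*

PROOF. Let $b=\lambda+1$. Run the start-up with the Gaussian frame, using $\lambda$ identical offspring for each trial, and work in the orthonormal coordinates of the frame. For each coordinate we maintain an interval $I$ that contains the coordinate of $x^*$, and in which the coordinate $x$ of the parent lies at distance $|I|/(b+1)$ from one end. By Lemma 1 we can begin with $I=[x-a,x+ba]$, where $a=\sigma_1\nu$.

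To refine a coordinate, cut $I$ into $b$ closed cells of length $c=|I|/b$. Then $x$ lies in an outer cell, at distance $c-bc/(b+1)=c/(b+1)$ from the inner end of that cell. Reflect $x$ successively in the $\lambda$ cut points. This gives one point in each other cell, again at distance $c/(b+1)$ from an end. The offspring take these values in the current coordinate and agree with the parent elsewhere.

Each cut point is the midpoint of the two points next to it. Hence the cell of the selected point contains the coordinate of $x^*$, and it becomes the new $I$. Refining the coordinates cyclically gives $\|X_k-x^*\|=O(b^{-k/d})$ with $T_k=\lambda k$. The converse follows as in Theorem 2. □

COROLLARY 3. *On spherical functions, sequential selection improves the optimal rate of $(1+\lambda)$ strategies by the factor $\lambda\ln2/\ln(\lambda+1)$.*

## 5. THE OPTIMAL CONVERGENCE RATE BEYOND SPHERICAL FUNCTIONS

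We now allow level sets of unknown shape. After defining the function class, we construct for each function a finite sampling plan with nearly optimal rate. We then show that one strategy can find such plans at asymptotically negligible cost.

### 5.1 Preliminary Results and Definitions

A *gauge* is a Lipschitz function $G:\mathbb R^d\to\mathbb R$ with $G(az)=aG(z)$ for $a\ge0$ and $G(z)>0$ for $z\ne0$. It need not be convex or even. Let $G_{\min}$ and $G_{\max}$ be its extreme values on the unit sphere.

DEFINITION 2. *A Borel function $f$ is* conical at $x^*$ *if there is a gauge $G$ such that the following hold.*

*(A1) For every $\eta>0$ there is $\rho(\eta)>0$ such that $f(y)<f(x)$ whenever $\|y-x^*\|\le\rho(\eta)$ and $(1+\eta)G(y-x^*)<G(x-x^*)$.*

*(A2) There are $\gamma,\rho'>0$ such that $f(x+av)\le f(x)$ whenever $0<a\le\|x-x^*\|\le\rho'$ and $v$ is a unit vector within distance $\gamma$ of $(x^*-x)/\|x^*-x\|$.*

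Condition (A1) says that $x^*$ is the global minimizer and that small sublevel sets have a limiting shape. Condition (A2) says that, near $x^*$, steps aimed roughly at $x^*$ succeed. With $\kappa=2G_{\max}/G_{\min}$, the case $\eta=1$ of (A1) gives

$$\|y-x^*\|\le\rho(1)\ \text{ and }\ \kappa\|y-x^*\|<\|x-x^*\|\quad\Longrightarrow\quad f(y)<f(x). \tag{2}$$

PROPOSITION 4. *Let $f=g\circ\varphi$, with $g$ strictly increasing and $\varphi:\mathbb R^d\to\mathbb R$ Borel. Then $f$ is conical at $x^*$ in each of these cases:*

*(a) $\varphi(x)=G(x-x^*)$ for a gauge $G$;*

*(b) $\varphi$ is $C^2$ near $x^*$, its Hessian $H$ at $x^*$ is positive definite, and $\inf_{\|x-x^*\|\ge r}\varphi(x)>\varphi(x^*)$ for all $r>0$;*

*(c) $\varphi$ is convex and $\varphi(x)\ge\varphi(x^*)+c\|x-x^*\|$ for all $x$ and some $c>0$.*

PROOF. Assume $x^*=0$ and $\varphi(0)=0$. In each case, $\varphi=(1+o(1))G^p$ at the origin for a gauge $G$. In (a), take $p=1$. In (b), take $p=2$ and $G(z)=(z^\top Hz/2)^{1/2}$. In (c), take $p=1$ and $G(z)=\lim_{a\downarrow0}\varphi(az)/a$. This last function is finite, sublinear and at least $c\|z\|$, hence a gauge. The limit is monotone, so it is uniform on the unit sphere by Dini's theorem.

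Given $\eta$, choose $r$ such that $\varphi^{1/p}/G$ lies between $(1+\eta)^{-1/2}$ and $(1+\eta)^{1/2}$ on the punctured ball of radius $r$. This gives (A1) when $\|x\|,\|y\|\le r$. The infimum of $\varphi$ outside that ball is positive. Choosing $\rho(\eta)\le r$ so that $\varphi$ stays below this infimum on the ball of radius $\rho(\eta)$ covers all other $x$.

For (A2) in case (a), write $x+av=(1-a/\|x\|)x+a(v+x/\|x\|)$. If $\Lambda$ is a Lipschitz constant of $G$, then $G(x+av)\le G(x)-a(G_{\min}-\Lambda\gamma)$, so $\gamma=G_{\min}/\Lambda$ works. In cases (b) and (c), $\varphi$ is convex on a ball around $0$. The point $y=x+\|x\|v$ has norm at most $\gamma\|x\|$. For $\gamma<1/\kappa$ and small $x$, (2) gives $\varphi(y)<\varphi(x)$. As $x+av$ lies on the segment from $x$ to $y$, convexity gives (A2). □

The class therefore contains all norms, all positive definite quadratics, and the Rosenbrock and Rastrigin functions. The only differentiability we need is supplied by the next lemma.

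LEMMA 5. *For every gauge $G$ there are points $u_0,\dots,u_d$ with $G(u_i)=1$ at which $G$ is differentiable, and whose gradients $p_i=\nabla G(u_i)$ are affinely independent.*

PROOF. By Rademacher's theorem, $G$ is differentiable almost everywhere. Suppose that all its gradients at nonzero points satisfy $\langle p,w\rangle=c$ for some $w\ne0$ and some $c$. By Fubini's theorem, there is a line parallel to $w$ at almost every point of which $G$ is differentiable. The restriction of $G$ to this line is Lipschitz and has constant derivative almost everywhere, so it is affine. This is impossible, since it tends to $+\infty$ at both ends.

The gradients therefore span $\mathbb R^d$ affinely. They are constant along rays, so $d+1$ affinely independent ones can be taken on $\{G=1\}$. □

### 5.2 Bisection with a Known Gauge

DEFINITION 3. *A* plan *$P$ consists of a length $m\ge1$, a rational $\theta\in(0,1)$, and a vector $v_w\in\mathbb Q^d$ for every binary word $w$ of length less than $m$. Its* speed *$\alpha(P)=\ln(1/\theta)/m$ is required to be at most $1$.*

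*A* block *of $P$, started with parent $\bar X$ and step-size $\sigma$, tries $m$ points $\bar X+\sigma v_w$ in turn, where $w$ lists the outcomes of the earlier trials of the block. It then replaces $\sigma$ by $\theta\sigma$.*

*The plan* fits *$f$ if there are $\bar\sigma>0$ and a compact set $B$ with nonempty interior such that every block started with $\sigma\le\bar\sigma$ and $\bar X-x^*\in\sigma B$ ends with a parent in $x^*+\theta\sigma B$.*

There are countably many plans. A fitting plan keeps the normalized state $(X-x^*)/\sigma$, familiar from Markov chain analyses [4, 17], inside $B$ from block to block.

PROPOSITION 6. *If $f$ is conical at $x^*$, then for every integer $L\ge3$ there is a plan that fits $f$ and has speed*

$$\frac{(L-2)\ln2}{d(L+1)+1}.$$

PROOF. Put $\delta=2^{-L}$ and $\theta=4\delta\le1/2$. With $u_i$ and $p_i$ from Lemma 5, define $\ell_i(z)=\langle p_i-p_0,z\rangle$. Then $\ell_0=0$, and $\ell_1,\dots,\ell_d$ form a basis of the linear forms. Let

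$$Q=\{z:|\ell_i(z)|\le1\text{ for all }i\},\qquad B=Ru_0-Q,$$

where $R\ge1$ is chosen below. Suppose that $\bar X-x^*=\sigma(Ru_0-z)$ with $z\in Q$. We represent the search point $\bar X+\sigma(y-Ru_0)$ by $y$. In these coordinates the parent is $Ru_0$ and the optimum is $z$.

*Comparisons are almost linear.* For $0\le i\le d$ and $|\tau|\le d(L+2)$, say that $y$ has *label* $(i,\tau)$ if it lies within distance $\xi$ of $(R+\tau)u_i$. The *height* of this label is $\tau-\ell_i(z)$. Homogeneity and differentiability at $u_i$ give, as $R\to\infty$,

$$G\big((R+\tau)u_i-z\big)=(R+\tau)\,G\Big(u_i-\frac z{R+\tau}\Big)=R-\langle p_0,z\rangle+\tau-\ell_i(z)+o(1),$$

uniformly in $i$, $\tau$ and $z\in Q$. Also, $G\le R/2+O(1)$ on $\theta B$. We can therefore fix a large $R$, and then a small $\xi>0$, such that $G\le2R/3$ on $\theta B$, the set $\theta Q/2$ contains the ball of radius $\xi$ around $0$, and every $y$ with label $(i,\tau)$ satisfies

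$$\big|G(y-z)-R+\langle p_0,z\rangle-(\tau-\ell_i(z))\big|\le\frac\delta4,\qquad\frac{3R}4\le G(y-z)\le2R. \tag{3}$$

Let $\eta=\delta/(4R)\le1/32$. Choose $\bar\sigma$ so small that, for $\sigma\le\bar\sigma$ and all $z\in Q$, every labeled point and every point of $z+\theta B$ represents a search point within $\rho(\eta)$ of $x^*$. Then (A1) has two consequences.

(i) If the heights of two labeled points differ by more than $\delta$, the lower one is strictly better. Indeed, by (3) their values $G(\cdot-z)$ differ by more than $\delta/2=2R\eta$, and both are at most $2R$.

(ii) Every point of $z+\theta B$ is strictly better than every labeled point, because $(1+\eta)2R/3<3R/4$.

*Bisection.* The initial parent has label $(0,0)$. For $i=1,\dots,d$, start with $I=[-1,1]$ and make $L$ trials as follows, where $\mu$ is the current midpoint of $I$. If the parent has label $(0,\tau)$, try a point with label $(i,\tau+\mu)$. If it has label $(i,\tau)$, try a point with label $(0,\tau-\mu)$.

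In both cases, the height of the point with index $i$ minus that of the point with index $0$ is $\mu-\ell_i(z)$. If the point with index $i$ survives, then $\ell_i(z)\ge\mu-\delta$ by (i), and we keep the upper half of $I$. Otherwise $\ell_i(z)\le\mu+\delta$, and we keep the lower half. So $\ell_i(z)$ always stays within $\delta$ of $I$. After $L$ trials, $I$ has length $2\delta$ and its midpoint $\mu_i$ satisfies

$$|\ell_i(z)-\mu_i|\le2\delta=\theta/2. \tag{4}$$

The parent now has a label $(0,\tau)$ or $(i,\tau)$, whose height is at least $\tau-1$. Try a point with label $(0,\tau-2)$. It succeeds by (i), so the next value of $i$ starts from index $0$. Each $i$ changes $\tau$ by at most $L+2$, so all labels stay in the allowed range.

*Contraction.* Define $\hat z$ by $\ell_i(\hat z)=\mu_i$ for $i=1,\dots,d$, and try a point $y$ within $\xi$ of $\hat z+\theta Ru_0$. By (4), $z-\hat z\in\theta Q/2$. As $Q$ is convex and symmetric, the choice of $\xi$ gives $y-z\in\theta B$. By (ii), $y$ becomes the parent.

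The block has used $m=d(L+1)+1$ trials. Each trial point could be chosen anywhere in a ball of radius $\xi$ whose center is determined by the earlier outcomes. We may therefore take it to be $Ru_0+v_w$ with $v_w$ rational, and set $v_w=0$ for words that cannot occur. This defines a fitting plan with the stated speed. □

### 5.3 Convergence Rate with an Unknown Gauge

Algorithm 2 searches through all plans, in the spirit of Levin's universal search [11]. It starts a plan at a radius guessed on a geometric scale, a device also used in [8]. It verifies progress by an unsuccessful poll, as is common in direct search [10]. The parameters are chosen so that searching, guessing and verifying take a vanishing fraction of the evaluations.

Fix an enumeration $P_1,P_2,\dots$ of the plans. For $t\ge1$, let $\mathcal P_t$ consist of those among $P_1,\dots,P_t$ whose length is at most $t$. Let $W_t$ be a maximal $1/t$-separated subset of the unit sphere. Every unit vector is within $1/t$ of $W_t$, and comparing volumes gives $|W_t|\le(3t)^d$. Put

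$$q_t=t^{d+1},\qquad J_t=2t^3q_t,\qquad F_t=t^{3d+7},\qquad K_t=t^{3d+9}.$$

**Algorithm 2** A sequential elitist strategy for conical functions. All random draws use fresh randomness.

```
X ← X_0, r ← 1
for t = 1, 2, ...                                         (a stage)
    try X_0 + N with N standard normal;  r ← 2r
    for each plan P in 𝒫_t, in order of decreasing speed
        repeat F_t times                                  (an attempt)
            draw j uniformly in {0,...,J_t};  h ← 2^(−j) r;  σ ← h/t²
            try a uniform point of the ball of radius 2h around X
            repeat                                        (a round)
                run ⌈q_t/m⌉ blocks of P, where m is its length
                r' ← r·exp(−α(P) q_t)
                poll: try X + (r'/t)v for v in W_t, stopping at a success
                if the poll had no success: r ← r'        (round confirmed)
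                if the stage has had K_t rounds: go to the next stage
            until the round is not confirmed
```

From now on, $f$ is conical at $x^*$ and $\rho=\min(\rho(1),\rho')$. For the current parent $X$, write

$$\Delta=\|X-x^*\|,\qquad D=\sup\{\|x-x^*\|:f(x)\le f(X)\}.$$

Then $\Delta\le D$, and $D$ never increases. By (2), $D\le\kappa\Delta$ whenever $\Delta\le\rho$.

LEMMA 7. *Consider a poll of radius $a=r'/t$ that starts with $\Delta\le\rho$ in a stage $t\ge1/\gamma$. If it has no success, then $\Delta<a$. If $(1+\kappa)\Delta<a$, then it has no success.*

PROOF. The parent is unchanged until the first success. If $\Delta\ge a$, some $v\in W_t$ satisfies the conditions of (A2), so a success occurs. If $(1+\kappa)\Delta<a$, every polled point is at distance at least $a-\Delta>\kappa\Delta$ from $x^*$ and fails by (2). □

LEMMA 8. *Almost surely, $D\to0$, and $D\le r$ at all times from some stage on.*

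PROOF. Every stage is finite. For each $\varepsilon\in(0,\rho]$, a.s. one of the points $X_0+N$ lies within $\varepsilon$ of $x^*$. All later parents are at least as good as this point, so (2) gives $D\le\kappa\varepsilon$ from then on. Hence $D\to0$ a.s.

Consider the stages $t\ge\max(\kappa,1/\gamma)$ that begin with $D\le\rho$. After a confirmed round, Lemma 7 gives $D\le\kappa\Delta\le\kappa r/t\le r$. The only other change to $r$ is doubling, which preserves $D\le r$. If these stages contain no confirmed round, then $r\to\infty$ and the claim holds as well. □

LEMMA 9. *Let $P^*$ fit $f$. Almost surely, every sufficiently late stage $t$ has $K_t$ rounds and uses only plans of speed at least $\alpha(P^*)$.*

PROOF. For large $t$ we have $P^*\in\mathcal P_t$. It suffices to show that a late stage makes fewer than $F_t$ attempts with $P^*$. Such a stage never moves past $P^*$ in its list, so it can end only by reaching $K_t$ rounds.

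Take $B$ and $\bar\sigma$ from Definition 3. Let $\beta=\max_{y\in B}\|y\|$ and $\varepsilon_t=t^{-2}\exp(-t^3q_t)$. Call an attempt with $P^*$

- *early* if it starts with $\Delta\le\varepsilon_tr$;
- *regular* if it starts with $\varepsilon_tr<\Delta\le\min(r,\rho,\bar\sigma)$;
- *locked* if $\sigma\le\bar\sigma$ and $X-x^*\in\sigma B$ just before its first round.

By Lemma 8, in late stages $D\le\rho$ and every attempt with $P^*$ is early or regular.

*A locked attempt lasts until the stage ends.* Before its first round, $\sigma\le r/t^2$. The blocks of a round preserve $X-x^*\in\sigma B$ and multiply $\sigma$ by at most $\exp(-\alpha(P^*)q_t)$. At the poll we thus have $\sigma\le r'/t^2$ and $\Delta\le\beta r'/t^2$. For $t>\beta(1+\kappa)$, Lemma 7 shows that the poll has no success. The parent is unchanged, the round is confirmed, and the argument repeats.

*There are few early attempts.* Let an early attempt start with $r=r_0$. Throughout the attempt, $\Delta\le\kappa\varepsilon_tr_0$. Since $\alpha(P^*)\le1$, each of its first $t^3$ polls has radius at least $t\varepsilon_tr_0$. For $t>\kappa(1+\kappa)$, Lemma 7 shows that these rounds are confirmed. An early attempt therefore has at least $t^3$ rounds unless the stage ends first. So a late stage contains at most $K_t/t^3+1=t^{3d+6}+1$ early attempts.

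*Regular attempts are locked often enough.* For large $t$ we have $2^{-J_t}\le\varepsilon_t$. In a regular attempt, some $j\in\{0,\dots,J_t\}$ then gives $\Delta\le h<2\Delta$. Suppose this $j$ is drawn and $t^2>\max(2,2\beta\kappa)$. Then $\sigma\le\bar\sigma$, and every $y\in x^*+\sigma B$ satisfies

$$\|y-x^*\|\le2\beta\Delta/t^2<\Delta/\kappa.$$

Such a point lies in the ball of radius $2h$ around $X$, and by (2) it succeeds if it is drawn. Conditionally on the past, a regular attempt is therefore locked with probability at least

$$\frac1{J_t+1}\cdot\frac{\operatorname{vol}(B)}{2^dV_d\,t^{2d}}\ \ge\ t^{-3d-5}$$

for all $t$ beyond a deterministic threshold. The probability that stage $t$ has at least $t^{3d+6}$ regular attempts, of which the first $t^{3d+6}$ all fail to be locked, is thus at most

$$(1-t^{-3d-5})^{t^{3d+6}}\le e^{-t}.$$

By the Borel–Cantelli lemma, this a.s. happens in only finitely many stages. Since a locked attempt is the last of its stage, a late stage has at most $t^{3d+6}$ regular attempts. In total, it makes at most $2t^{3d+6}+1<F_t$ attempts with $P^*$. □

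We can now prove the main result.

THEOREM 4 (OPTIMAL RATE OF ELITIST SEQUENTIAL SELECTION). *Let $d\ge1$ and let $f$ be conical at $x^*$. Algorithm 2, which depends only on $d$, satisfies for every $X_0$*

$$\limsup_{n\to\infty}\frac1n\ln\|X_n-x^*\|\le-\frac{\ln2}d\quad a.s. \tag{5}$$

*For Lebesgue-almost every $X_0$, the limit exists a.s. and equals $-\ln2/d$. For every sequential elitist strategy and almost every $X_0$, the corresponding lower limit is a.s. at least $-\ln2/d$.*

PROOF. Let $P^*$ fit $f$ and put $\alpha=\alpha(P^*)$. Every attempt has at least one round and at most one unconfirmed round. Stage $t$ therefore has at most $tF_t=K_t/t$ unconfirmed rounds. By Lemma 9, a late stage decreases $\ln r$ by at least

$$(1-1/t)\,\alpha K_tq_t-\ln2.$$

Since plans in $\mathcal P_t$ have length at most $t$, the number of evaluations in stage $t$ is at most

$$1+K_t\big(1+q_t+t+(3t)^d\big)=(1+o(1))K_tq_t.$$

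Let $S_t=\sum_{s\le t}K_sq_s=\sum_{s\le t}s^{4d+10}$. Write $r_t$ for the value of $r$, and $M_t$ for the total number of evaluations, at the end of stage $t$. Summing the two estimates gives, a.s.,

$$\ln r_t\le-(\alpha-o(1))S_t,\qquad M_t\le(1+o(1))S_t.$$

For large $t$ and $M_t\le n\le M_{t+1}$, Lemma 8 and the monotonicity of $D$ give $\|X_n-x^*\|\le r_t$. Since $S_{t+1}/S_t\to1$, the upper limit in (5) is a.s. at most $-\alpha$.

Apply this to the countably many plans of Proposition 6. Their speeds tend to $\ln2/d$ as $L\to\infty$, which proves (5). The steps of Algorithm 2 depend only on its random draws and its earlier successes, so it is a sequential elitist strategy. The other two claims now follow from Theorem 1 with $b=2$. □

## 6. DISCUSSION

The table compares the rates per evaluation, multiplied by $d$. The first four rows are limits for large dimension with an ideal step-size. The last three hold in every dimension without knowledge of the distance to the optimum.

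| Strategy | Functions | $d\times$ rate |
|---|---|---|
| (1+1)-ES, see [2] | spherical | $-0.202$ |
| Mirroring with sequential selection [2] | spherical | $-0.235$ |
| Selective mirroring with recombination [3] | spherical | $-0.390$ |
| Recombination with negative weights [1] | spherical | $-0.5$ |
| Optimal $(1+2)$ strategy (Theorem 3) | spherical | $-\tfrac12\ln3\approx-0.549$ |
| Delayed mirroring (Theorem 2) | spherical | $-\ln2\approx-0.693$ |
| Algorithm 2 (Theorem 4) | conical | $-\ln2\approx-0.693$ |

For elitist sequential selection, all conical functions have the same optimal asymptotic rate. Ill-conditioning, kinks, nonconvex level sets and local minima away from $x^*$ affect only lower-order terms. This optimality is relative to Definition 1. Strategies that read function values, or that rank an offspring against several points, receive more than one bit per evaluation and are subject to different bounds [6, 16].

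The two algorithms have different limitations. Algorithm 1 is simple and has the explicit bound (1), but its step-sizes are summable and it can stall on functions that are not spherical. Algorithm 2 establishes the optimal rate and is not meant for practical use. Its steps are mostly not Gaussian, and we give no bound on the time it needs to approach its rate. Both analyses assume exact comparisons. It remains open whether the rate $-\ln2/d$ can be reached with a moderate transient on a broad class, and whether Theorem 3 extends to all conical functions when $\lambda\ge2$.
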